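# Optimal Identification of Union-Free Regular Expressions from One Example

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identification of a regular expression without unions, up to rough equivalence, from a single example. Brāzma showed that this is possible in cubic time if the example is $c$-uniform and longer than an unspecified bound. We give a deterministic linear-time algorithm and determine the bound: for fixed $c$ and expressions of size at most $s$, length $((1+o(1))cs)^s$ is sufficient and necessary. If the learner is told a lower bound $k$ on the number of times each iteration is unfolded, uniformity can be dropped. For an expression with $n$ letters it is then enough that $k\ge n+19$, which is optimal up to the additive constant. If no letter occurs more than $d$ times, $k\ge 2d+19$ is enough, whatever the size and star-height. The output is a normal form for rough equivalence. For $k\ge n+19$, a generalized algorithm finds a roughly equivalent expression with the fewest letters in polynomial time.

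## 1 Introduction

Gold [9] proved that regular languages cannot be identified in the limit from positive examples. One response is to require examples that display the structure of the target. For a regular expression this means that its iterations are unfolded many times, like the loops in a long trace of a program.

Brāzma [4] proved that one such example suffices for every expression without unions, provided that we ask only for its loop structure. His algorithm runs in cubic time. It assumes that all iterations are unfolded about equally often and that the example is sufficiently long.

Later work treated special classes and other kinds of data. Brāzma and Čerāns [7] restore unambiguous expressions with at most one union directly under each iteration, in polynomial time, from a long enough example. Brāzma obtained time linear in the example for expressions of bounded length [6] and for noisy examples of expressions of star-height one [5]. An almost linear method for simple expressions with unions or noise is given in [8]. Kinber [11] learns unambiguous expressions of loop depth two from one example and membership queries. To our knowledge, for the whole class of union-free expressions it has not been determined how long the example must be, and no algorithm with a linear time bound independent of the target has been given.

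A related question arises in semigroup theory. The transformations that define rough equivalence are the identities which McCammond [13] proved complete for $\omega$-terms over finite aperiodic semigroups. Almeida, Costa and Zeitoun [3, Theorem 5.3] showed that two different terms in McCammond's normal form have no common example once all exponents exceed a certain threshold. Their threshold is exponential in the star-height. Ours is linear in the number of letters and applies to arbitrary terms.

Our algorithm combines two known ideas. The first, taken from [4], is to replace a repetition by an iteration when its exponent reaches a threshold. The second is locally consistent parsing, as used for sequence equality [14], recompression [10] and induced suffix sorting [15, 16]. The notion of the core of a substring also comes from that literature (see, e.g., [2]). The main new step is a gap lemma: in the parse of a regularly unfolded expression, every repetition is either almost as long as the unfoldings or bounded by the number of letters of the expression plus a constant.

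Section 2 gives the definitions and the main theorem. Section 3 presents the algorithm and its analysis. Section 4 finds shortest expressions and proves the lower bounds.

## 2 Theoretical Approach

Let $\Sigma$ be a finite ordered alphabet. A *$*$-expression* is built from letters by concatenation and iteration. A *term* is an expression $G^*$, and $G$ is its *body*. Bodies are nonempty, since an empty one leaves no trace in any example.

We write $\|E\|$ for the number of occurrences of letters in $E$, and $|E|$ for the number of letters and stars together. Let $d(E)$ be the largest number of occurrences of a single letter, and put
$$\nu(E)=\min\{\|E\|,\,2d(E)\}.$$

An *example* of $E$ is a word obtained by repeatedly replacing a term $G^*$ by some $G^f$. The number $f$ is the *factor* of this unfolding, and different copies of a term may get different factors. Let $f_{min}$ and $f_{max}$ be the least and greatest factors used. The example is *$\phi$-uniform* if it can be obtained with $f_{max}\le\phi(f_{min})$. It is *$c$-uniform* if this holds for $\phi(x)=cx$.

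We call an example *$k$-fold* if it can be obtained with all factors at least $k$. As in [3], the set of these examples is denoted by $L_k(E)$:
$$L_k(a)=\{a\},\qquad L_k(FG)=L_k(F)L_k(G),\qquad L_k(G^*)=\bigcup_{f\ge k}L_k(G)^f .$$
The example in which all factors equal $m$ is denoted by $E[m]$.

Following [4], $E$ and $F$ are *roughly equivalent*, written $E\sim F$, if one can be turned into the other by a sequence of replacements
$$(A^*)^*\leftrightarrow A^*,\quad A^*A^*\leftrightarrow A^*,\quad A(BA)^*\leftrightarrow (AB)^*A,\quad A^*A\leftrightarrow A^*,\quad (A^q)^*\leftrightarrow A^*,$$
where $q\ge1$ and $B$ may be empty. The known result is the following.

**Theorem 1 (Brāzma [4]).** *There is an algorithm with run-time $O(|X|^3)$ which, for every $*$-expression $E$ and every polynomial $\phi$, returns an expression roughly equivalent to $E$ on all sufficiently long $\phi$-uniform examples $X$ of $E$.*

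We measure time on a random access machine with words of logarithmic length. Our main theorem is as follows.

**Theorem 2.** *To every $*$-expression $E$ one can assign a normal form $N(E)\sim E$, the same for all roughly equivalent expressions. There is a deterministic algorithm $\mathcal A$ that receives only a word $X$, runs in time $O(|X|)$, and has the following properties.*

1. *Let $s\ge2$, $c\ge1$ and $K=s+19+\lceil s\log c/\log s\rceil$. If $|E|\le s$ and $X$ is a $c$-uniform example of $E$ with $|X|\ge K^K$, then $\mathcal A$ returns $N(E)$.*
2. *Let $\phi\ge 1$ be nondecreasing with $\log\phi(x)=o(x\log x)$, for instance $\phi(x)=2^x$. For every $E$, the algorithm returns $N(E)$ on all sufficiently long $\phi$-uniform examples of $E$.*

*Conversely, for $s\ge4$ and $c\ge1$, every algorithm fails to identify some $E$ with $|E|\le s$, up to rough equivalence, on some $c$-uniform example longer than $\lfloor c(s-2)\rfloor^{s-3}$. For fixed $c$, both this number and $K^K$ are $((1+o(1))cs)^s$.*

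As in [4], rough equivalence extends to unions component by component, and so does the theorem.

**Corollary 1.** *Let $E=E_1\cup\dots\cup E_r$, where the $E_j$ are $*$-expressions with $|E_j|\le s$. From $c$-uniform examples $X_j$ of $E_j$, each of length at least $K^K$, an expression roughly equivalent to $E$ can be found in time $O(|X_1|+\dots+|X_r|)$.*

Uniformity will serve only to infer a lower bound on the factors from $|X|$. We shall derive Theorem 2 from Theorem 3 below, which identifies $E$ from *any* $k$-fold example once a number $k\ge\nu(E)+19$ is given.

We need four facts about rough equivalence. Let $\approx_k$ be the congruence on words generated by the equations $H^k=H^{k+1}$ for $H\in\Sigma^+$. This is the Burnside congruence studied, for instance, in [12].

**(F1)** *Every $k$-fold example of $E$ is $\approx_k$-congruent to $E[k]$.* This follows by induction on $E$, since $G[k]^f\approx_kG[k]^k$ for $f\ge k$.

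**(F2)** *Expressions that differ by one replacement have a common $k$-fold example for every $k$. Hence $E\sim F$ implies $E[k]\approx_kF[k]$.* Put $U=A[k]$ and $V=B[k]$. The two sides of the five replacements have the common examples $U^{k^2}$, $U^{2k}$, $U(VU)^k$, $U^{k+1}$ and $U^{qk}$, respectively. Use this word for every copy of the replaced part, and unfold all other terms $k$ times. The second assertion then follows from (F1).

**(F3)** *Words that are $\approx_k$-congruent have the same substrings of length at most $k$.* Indeed, every such substring of $UH^kV$ or $UH^{k+1}V$ is a substring of $UH^k$ or of $H^kV$.

**(F4)** *If $L_g(E)\cap L_g(F)\ne\emptyset$ for all $g$, then $E\sim F$.*

For (F4) we use McCammond's theorem [13], of which [3] gives another proof. Interpret the star in a finite semigroup as taking the idempotent power. The theorem says that if $E$ and $F$ have equal values under every assignment of the letters in every finite aperiodic semigroup, then $E\sim F$. A finite aperiodic semigroup satisfies $x^g=x^{g+1}$ for some $g$. In it every $g$-fold example of an expression has the same value as the expression, and (F4) follows.

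## 3 The Algorithm

The algorithm receives a nonempty word $X$ and an integer $k\ge11$. Throughout this section, $t=k-8$.

We first define ordered alphabets $\Gamma_0=\Sigma,\Gamma_1,\dots$, which depend on neither $X$ nor $k$. Their elements are called *symbols*. A symbol of $\Gamma_{i+1}$ is a nonempty sequence
$$(a_1,e_1)\dots(a_r,e_r),\qquad a_1<\dots<a_r\text{ in }\Gamma_i,\quad e_j\in\{1,2,\dots\}\cup\{*\}.$$
Compare pairs by their first component and then by their second, with $*$ largest. The order on $\Gamma_{i+1}$ is the **reverse** of the resulting lexicographic order.

Every symbol $a$ denotes an expression $\langle a\rangle$. A letter denotes itself, and the sequence above denotes $\langle a_1\rangle^{e_1}\dots\langle a_r\rangle^{e_r}$.

Let $W$ be a word over $\Gamma_i$. A *run* is a maximal substring of the form $a^j$. A *descent* is a boundary between neighbouring symbols $x,y$ with $x>y$. The descents cut $W$ into *blocks*, each of the form $a_1^{j_1}\dots a_r^{j_r}$ with $a_1<\dots<a_r$. The *name* of this block is $(a_1,e_1)\dots(a_r,e_r)$, where $e_u=j_u$ if $j_u<t$ and $e_u=*$ otherwise. Let $R(W)$ be the word obtained by replacing each block by its name. The algorithm is shown in Figure 1.

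```
procedure FOLD(X, k) return expression;
    t := k − 8;  W := X;
    while |W| > 1 do
        cut W at its descents;
        replace each block by its name, writing *
            for every run length that is at least t;
        order the names in reverse lexicographic order;
    end;
    return the expression denoted by the only symbol of W;
end procedure;
```
Figure 1: Procedure **FOLD**

We write $X_0=X$ and $X_{i+1}=R(X_i)$. Applying $R$ to a single symbol does not change the expression denoted, so this sequence may be continued indefinitely. Each occurrence of a symbol in $X_i$ *covers* an interval of positions of $X$, and these intervals partition $X$.

For instance, take $a<b$ and a $k$-fold example of $((ab)^*b)^*a$. The first round gives symbols $B<A<C$ denoting $abb$, $ab$ and $a$. The blocks of $X_1$ are a power of $A$, then many blocks of the form $BA^j$, then $BC$. The final output is $(ab)^*(abb(ab)^*)^*abba$, which is roughly equivalent to the target.

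The order is reversed at each round in order to make the words shrink.

**Lemma 1.** *Every symbol of $X_{i+2}$, except possibly the last, covers at least two symbols of $X_i$.*

*Proof.* Suppose that a symbol of $X_{i+2}$ other than the last covers only one symbol $x$ of $X_i$. Then $x$ is a block by itself, and its name $B$ is followed in $X_{i+1}$ by a descent. But the next block of $X_i$ begins with a symbol smaller than $x$, so its name is larger than $B$. This is a contradiction. ∎

**Lemma 2.** *FOLD runs in time $O(|X|)$. If every run that it replaces by a star has length at least $g$, then $X\in L_g(\mathrm{FOLD}(X,k))$. In particular this holds for $g=t$.*

*Proof.* By Lemma 1, $|X_{i+2}|\le\lceil|X_i|/2\rceil$. The words processed therefore have total length $O(|X|)$.

Represent the symbols of $X_i$ by their ranks among the symbols that occur in $X_i$, and represent $*$ by $|X_i|+1$. The names are then strings of total length at most $2|X_i|$ over $\{1,\dots,|X_i|+1\}$. Radix sorting [1, Section 3.2] orders and ranks them in time $O(|X_i|)$. The output is written by expanding the stored names, with each starred symbol expanded once. This visits at most $|X_i|$ symbols at level $i$.

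Finally, by induction on $i$, the substring covered by an occurrence of a symbol $a$ in $X_i$ belongs to $L_g(\langle a\rangle)$. ∎

Next we show that the parse of a substring depends on its context only near its ends. For $W\in\Sigma^+$ define the *cores* $C_i(W)$ as follows. Put $C_0(W)=W$, and let $C_{i+1}(W)$ be $R(C_i(W))$ without its first and last symbols. It is empty if $C_i(W)$ has at most two blocks.

**Lemma 3.** *Fix an occurrence of $W$ in $X$.*

1. *If $C_i(W)$ is nonempty, it occurs in $X_i$ and covers an interval inside the occurrence of $W$. On each side of it, at most four further symbols of $X_i$ meet that occurrence.*
2. *If $C_i(W)$ is empty, at most ten symbols of $X_i$ meet the occurrence.*

*Proof.* A descent depends only on two neighbouring symbols. Hence the blocks of $C_i(W)$ other than the first and last are blocks of $X_i$. This gives the occurrence of the core by induction.

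Let $\beta_i$ be the left end of the interval covered by $C_i(W)$, regarded as a boundary between positions of $X$. Let $D_i$ be the set of right ends of symbols of $X_i$ that lie in $(\beta_0,\beta_i]$. The number of further symbols on the left is $|D_i|$.

The first block of $C_i(W)$ extends from $\beta_i$ to $\beta_{i+1}$ and has no descent inside it. Thus $D_{i+1}\subseteq D_i\cup\{\beta_{i+1}\}$. The elements of $D_i$ are consecutive inner boundaries of $X_i$. By Lemma 1, no two neighbours among them are both boundaries of $X_{i+2}$. Therefore
$$|D_{i+2}|\le\lceil|D_i|/2\rceil+2 .$$
Since $|D_0|=0$ and $|D_1|\le1$, we get $|D_i|\le4$. The same argument applies on the right.

For part 2, let $j$ be the last level with a nonempty core. That core has at most two blocks, so at most $4+2+4$ symbols of $X_{j+1}$ meet the occurrence. This number cannot grow at later levels. ∎

**Lemma 4.** *For every $H\in\Sigma^+$ there are a number $\ell$, called the level of $H$, a symbol $b\in\Gamma_\ell$ and positive integers $p_0,\dots,p_\ell$ such that the following holds for all $m\ge11$.*

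1. *For $i\le\ell$, the core $C_i(H^m)$ has period $p_i$ and length at least $m-8$. Any substring of it shorter than $p_i$ covers fewer than $|H|$ positions.*
2. *$C_\ell(H^m)$ is a power of $b$, and $C_i(H^m)$ is empty for $i>\ell$.*

*The level is $0$ exactly when $H$ is a power of one letter.*

*Proof.* Let $Z_0$ be the two-sided infinite word $\dots HHH\dots$, and put $Z_{i+1}=R(Z_i)$ as long as $Z_i$ is not constant. A nonconstant periodic word has a descent in every period, so its blocks are finite. Each $Z_i$ is invariant under the shift by $|H|$ positions of $Z_0$. This is a shift by some number $p_i\ge1$ of symbols.

The proofs of Lemmas 1 and 3 apply to these words. In particular $p_{i+2}\le p_i/2$, so we reach a constant word $Z_\ell=\dots bbb\dots$.

For $i\le\ell$, an occurrence of $H^m$ contains the first positions of $mp_i\ge11$ symbols of $Z_i$. By Lemma 3, $C_i(H^m)$ is a nonempty substring of $Z_i$ of length at least $mp_i-8$. All the assertions follow. ∎

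The next lemma makes the output independent of the individual factors.

**Lemma 5.** *If $X\approx_kY$, then $\mathrm{FOLD}(X,k)=\mathrm{FOLD}(Y,k)$.*

*Proof.* It suffices to treat $X=UH^kV$ and $Y=UH^{k+1}V$. Let $\ell$ be the level of $H$, and write $C_i=C_i(H^k)$ and $C'_i=C_i(H^{k+1})$. We show for $i\le\ell$ that $C_i$ is both a prefix and a suffix of $C_i'$, and that
$$X_i=U_iC_iV_i,\qquad Y_i=U_iC_i'V_i$$
for some words $U_i,V_i$.

This is clear for $i=0$. Suppose it holds for some $i<\ell$. By Lemma 4, $C_{i+1}$ is nonempty, so $C_i$ has at least three blocks. Hence $C_i$ and $C_i'$ have the same first block $P$ and the same last block $Q$. Moreover, the inner blocks of $C_i$ form both an initial and a final part of the sequence of inner blocks of $C_i'$. The assertion for $i+1$ follows with $U_{i+1}=R(U_iP)$ and $V_{i+1}=R(QV_i)$.

The cores $C_\ell$ and $C_\ell'$ are powers of the same symbol, with exponents at least $k-8=t$. So $X_\ell$ and $Y_\ell$ differ only in the length of one run, which is at least $t$ in both. Thus $X_{\ell+1}=Y_{\ell+1}$. ∎

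It remains to show that the algorithm introduces no false iterations. This is the purpose of the gap lemma.

**Lemma 6.** *Let $m\ge k\ge19$ and $X=E[m]$. Every run of every $X_i$ has length at most $\nu(E)+10$ or at least $m-8$.*

*Proof.* Fix a syntax tree of $E$ with binary concatenations. Each node $G$ gives rise to intervals of $X$ that spell $G[m]$. We call them the *instances* of $G$. An instance of $G^*$ consists of $m$ instances of $G$, its *copies*. Every position of $X$ is an instance of a leaf. The *level* of a term $G^*$ is the level of $G[m]$. Each node is a concatenation of leaves and terms, which we call its *items*.

Let $\rho=a^j$ be a run of $X_i$ with $2\le j<m-8$, and let $I$ be the interval that it covers. We must prove $j\le\nu(E)+10$.

Suppose first that $i=0$ and that two positions of $I$ are instances of the same leaf. The smallest instance containing both belongs to a term $G^*$, and they lie in different copies. Every leaf of $G$ then has an instance between them, ends included. So $G[m]$ is a power of $a$, and $j\ge m$, a contradiction. Hence the positions of $I$ come from different leaves, and $j\le d(E)\le\nu(E)$.

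Now let $i\ge1$. We shall mark one position in each symbol of $\rho$ and then count the marks along the syntax tree.

*Low terms.* A run of $X_\mu$ with $\mu<i$ lies within one symbol of $X_i$. It is therefore inside $I$ or disjoint from $I$. Let $\lambda$ be the largest $\mu<i$ for which $X_\mu$ has a run of length at least $t$ inside $I$, and put $\lambda=0$ if there is none. Call a term *low* if its level is at most $\lambda$.

Every term with an instance inside $I$ is low. To see this, let $\ell$ be its level. If $\ell\ge i$, the core of the instance at level $i$ supplies at least $m-8$ symbols of $\rho$, which is impossible. If $\ell<i$, its core at level $\ell$ belongs to a run of length at least $m-8\ge t$ inside $I$, so $\ell\le\lambda$.

*The marks.* The first and last letters covered by a symbol are determined by that symbol. If $xx$ occurs in $X_\mu$ with $\mu\ge1$, these two letters of $x$ differ, because the boundary between the two occurrences is a descent of $X$. One of them, say $\sigma$, therefore occurs at most $\nu(E)/2$ times in $E$. Call the corresponding end of $x$ its *rare end*.

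If $\lambda=0$, mark the rare end of each symbol $a$ of $\rho$. An interval containing two marks contains two different letters. An instance of a low term is a power of one letter, so it contains at most one mark.

If $\lambda\ge1$, some symbol of $\rho$ covers a run of $X_\lambda$ consisting of at least $t$ symbols $b$. This is recorded in the name $a$, so every symbol of $\rho$ covers such a run. Choose one such run in each symbol of $\rho$, and mark the rare end of its sixth symbol. Since $t\ge11$, an interval containing two marks meets at least six symbols in each of two different runs of $X_\lambda$. By Lemmas 3 and 4, this is impossible for an instance of a low term. Indeed, if its level is below $\lambda$, it meets at most ten symbols of $X_\lambda$. If its level is $\lambda$, its core lies in a single run, and it meets at most four symbols on each side of the core.

In both cases we have $j$ marks, one in each symbol of $\rho$. All carry the same letter $\sigma$, and each instance of a low term contains at most one of them. Let $w(G)$ be the number of leaves of $G$ labelled $\sigma$. Then $2w(E)\le\nu(E)$.

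**(A)** *An instance of $G$ inside $I$ contains at most $w(G)$ marks.*

Each item of $G$ is a leaf or a low term. Its instance contains at most one mark, and none unless $\sigma$ occurs in the item.

**(B)** *If an instance $J$ of $G^*$ has a copy inside $I$, then $J$ contains at most $w(G)+5$ marks.*

Let $H=G[m]$, and let $\ell$ be its level. If $\ell\le\lambda$, there is at most one mark in $J$.

If $\lambda<\ell<i$, the core of $J$ at level $\ell$ belongs to a run of length at least $t$. By the choice of $\lambda$, it is disjoint from $I$. So $I\cap J$ lies on one side of this core and meets at most four symbols of $X_\ell$. It contains at most four marks.

If $\ell\ge i$, consider the core of $J$ at level $i$. It is longer than $\rho$, so $\rho$ does not contain it and cannot reach both sides of it. Thus at most four marks in $J$ lie outside the core. Also, $\rho$ shares fewer than $p_i$ symbols with the core. Otherwise, by periodicity, the core would be a power of $a$ and hence a part of $\rho$. The remaining marks therefore lie in an interval of $J$ shorter than $|H|$.

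The instance $J$ is partitioned into instances of the items of $G$, and the instances of each item recur at distance $|H|$. Our interval contains the first position of at most one instance of each item, and it meets at most one other part of the partition. All items of $G$ are leaves or low terms, because a copy of $G$ lies inside $I$. So the interval contains at most $w(G)+1$ marks. This proves (B).

**(C)** *If $J$ is an instance of $G$ and $I\cap J$ is a prefix or a suffix of $J$, then $J$ contains at most $w(G)+5$ marks.*

We use induction on $G$ and treat suffixes; prefixes are symmetric. The case of a leaf is trivial. Let $G=G_1G_2$. If the suffix lies within the instance of $G_2$, use the induction hypothesis. Otherwise use (A) for $G_2$ and the induction hypothesis for $G_1$. Let $G$ be a term. If the suffix lies within the last copy, use the induction hypothesis. Otherwise use (B).

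To finish, take a smallest instance containing $I$. It is not an instance of a leaf, since $j\ge2$. If it belongs to a concatenation, apply (C) to its two parts. If it belongs to a term, then either $I$ contains a whole copy and (B) applies, or $I$ is a suffix of one copy followed by a prefix of the next and (C) applies twice. In every case
$$j\le2w(E)+10\le\nu(E)+10. \qquad ∎$$

We can now prove the general theorem.

**Theorem 3.** *There is a map $N$ on $*$-expressions such that $N(E)\sim E$, and $N(E)=N(F)$ exactly when $E\sim F$. For every $k\ge\nu(E)+19$ and every $k$-fold example $X$ of $E$, the procedure $\mathrm{FOLD}(X,k)$ returns $N(E)$ in time $O(|X|)$. The constant in the time bound depends on neither $E$ nor $k$.*

*Proof.* Let $m\ge k\ge\nu(E)+19$. By (F1) and Lemma 5, $\mathrm{FOLD}(X,k)$ is the same for all $X\in L_k(E)$, including all the words $E[m]$.

We have $t>\nu(E)+10$. By Lemma 6, every run of length at least $t$ in the computation on $E[m]$ has length at least $m-8$. Raising $k$ to any value up to $m$ therefore does not change this computation. So the output is also independent of $k$, and we call it $N(E)$. Lemma 2 gives the time bound and also
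$$E[m]\in L_{m-8}(N(E))\qquad\text{for all } m\ge\nu(E)+19. \tag{1}$$
Thus $E$ and $N(E)$ have a common $g$-fold example for every $g$, and $N(E)\sim E$ by (F4).

If $E\sim F$, then (F2) and Lemma 5, applied with $k$ large, give $N(E)=N(F)$. The converse follows from $N(E)\sim E$. ∎

For instance, if no letter is repeated in $E$, then $21$ unfoldings of each iteration suffice, regardless of size and nesting. We also obtain the improvement of the threshold of [3] mentioned in the introduction.

**Corollary 2.** *If $E$ and $F$ have a common $k$-fold example with $k\ge\max\{\nu(E),\nu(F)\}+19$, then $E\sim F$.*

*Proof of the upper bounds in Theorem 2.* The algorithm $\mathcal A$ computes the largest $k$ with $k^k\le|X|$ and returns $\mathrm{FOLD}(X,k)$. If $k<11$, it returns $X$.

Let $h$ be the star-height of $E$. If a $\phi$-uniform example $X$ is not $k$-fold, then $f_{max}\le\phi(k)$, and so
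$$k^k\le|X|\le\|E\|\,\phi(k)^h. \tag{2}$$
Under the assumption of part 2, inequality (2) is false for all large $k$. So a sufficiently long $X$ is a $k$-fold example with $k\ge\nu(E)+19$, and Theorem 3 applies.

In part 1 we have $k\ge K\ge\nu(E)+19$. Since $\|E\|+h\le s$, the right side of (2) is at most $(ck)^s$. On the other hand,
$$k^{k-s}\ge K^{K-s}>s^{s\log c/\log s}=c^s,$$
so $k^k>(ck)^s$. Again (2) is false, and Theorem 3 applies.

Finally, $K=(1+\delta)s$ with $\delta=\log c/\log s+O(1/s)$. For fixed $c$ this gives
$$K^{K/s}=s\cdot s^\delta(1+\delta)^{1+\delta}=(1+o(1))cs. \qquad ∎$$

If $c$ and a bound $h$ on the star-height are known, examples of polynomial length suffice. Take $k=\lfloor(|X|/c^h)^{1/(h+1)}\rfloor$. For $|X|\ge c^h(\|E\|+19)^{h+1}$ we have $k\ge\|E\|+19$ and $\|E\|(ck)^h<|X|$. So a $c$-uniform example $X$ is $k$-fold, and Theorem 3 applies.

## 4 Generalized Algorithm and Lower Bounds

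The normal form may be longer than the target, as the example in Section 3 shows. Using FOLD as a subroutine, we can find a shortest answer.

**Theorem 4.** *Given $k\ge\|E\|+19$ and a $k$-fold example $X$ of $E$, one can find in time polynomial in $|X|$ an expression with the fewest letters among all expressions roughly equivalent to $E$.*

The next lemma restricts the search to polynomially many candidates.

**Lemma 7.** *Every substring of a $k$-fold example of $G$ is $\approx_k$-congruent to a substring of $G[k+2]$. For a prefix this substring can be chosen to be a prefix, and likewise for a suffix.*

*Proof.* By (F1), a whole example is congruent to $G[k+2]$. We use induction on $G$. The cases of a letter and a concatenation are immediate.

Let $G=T^*$. A substring inside a single copy is handled by induction, using the first copy for a prefix and the last for a suffix. Any other substring consists of a suffix of a copy, some number $g$ of whole copies, and a prefix of a copy. Replace the two ends by induction, and replace the middle by $T[k+2]^{\min(g,k)}$. The result is a substring of $T[k+2]^{k+2}$. For a prefix or a suffix, the corresponding end is taken to be empty. ∎

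*Proof of Theorem 4.* If $k>|X|$, then $E$ has no star. In this case $E=X$ is the only expression in its class, and we return it. Assume $k\le|X|$, and write $P(Z)=\mathrm{FOLD}(Z,k)$.

By Lemma 2, $Z\in L_t(P(Z))$, so $|P(Z)[t]|\le|Z|$. The length of $G[x]$ is the sum, over the leaves of $G$, of $x$ raised to the number of stars above the leaf. Since $k+2\le t^2$, it follows that
$$|P(Z)[k+2]|\le|Z|^2. \tag{3}$$
Compute $N(E)=P(X)$, the word $Y=N(E)[k+2]$, and the set
$$\mathcal S=\{P(Z): Z\text{ is a nonempty substring of }Y\}.$$
By (3) this takes polynomial time, and the words $S[k]$ for $S\in\mathcal S$ have polynomial length.

Let $E'\sim E$ have the fewest letters, and let $G$ be a subexpression of $E'$. Then $\|G\|\le\|E'\|\le k-19$. We claim that $N(G)\in\mathcal S$. The word $G[k+8]$ is a substring of $E'[k+8]$, which by (1) is a $k$-fold example of $N(E')=N(E)$. By Lemma 7, $G[k+8]$ is congruent to a substring $Z$ of $Y$. Theorem 3 and Lemma 5 now give $N(G)=P(Z)$.

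We keep a table that assigns to some $S\in\mathcal S$ a *witness*, namely an expression with at most $k-19$ letters and normal form $S$. Initially each letter of $X$ is its own witness.

From current witnesses $G_1,G_2$ of $S_1,S_2$, form the candidates $G_1G_2$ and $G_1^*$, and discard those with more than $k-19$ letters. By (F2), Lemma 5 and Theorem 3, their normal forms are
$$P(S_1[k]\,S_2[k])\quad\text{and}\quad P(S_1[k]^k),$$
respectively, so they can be computed in polynomial time. Enter a candidate if its normal form lies in $\mathcal S$ and has either no witness or a witness with more letters. Repeat until no change is possible.

Each entry changes at most $k$ times. A candidate $(T^*)^*$ never improves on the witness $T^*$ from which it was formed, so all witnesses have size $O(k)$. The total time is therefore polynomial.

Rough equivalence is preserved by concatenation and iteration. By induction on the subexpressions $G$ of $E'$, the final table thus has a witness of $N(G)$ with at most $\|G\|$ letters. We return the witness of $N(E)$. ∎

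We turn to the lower bounds. By (F2) and (F3), $E\not\sim F$ whenever some word of length at most $g$ occurs in exactly one of $E[g]$ and $F[g]$. In particular $a^qb^*\not\sim a^*b^*$, as the word $a^{q+1}$ shows.

*Proof of the lower bound in Theorem 2.* Put $q=s-2$ and $M=\lfloor cq\rfloor^{s-3}$. Let $E_1=a^qb^*$, and let $E_2$ consist of $a^*$ followed by the letter $b$ under $s-3$ nested stars. Both have size $s$, and $E_1\not\sim E_2$ because $E_2\sim a^*b^*$.

The word $a^qb^M$ is a $1$-uniform example of $E_1$. It is also a $c$-uniform example of $E_2$, with factors $q$ and $\lfloor cq\rfloor$. Any answer on this word is wrong for one of the two expressions. Finally, $M^{1/s}=(1+o(1))cs$. ∎

Theorem 3 also leaves little room for improvement.

**Theorem 5.** *The following hold for all deterministic algorithms.*

1. *The condition $k\ge\nu(E)+19$ cannot be weakened to $k\ge\nu(E)-1$, even for arbitrarily long examples.*
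2. *No algorithm that receives only $X$ identifies every $E$ from all its $k_E$-fold examples, however the numbers $k_E$ are chosen.*
3. *Identification of all $*$-expressions becomes impossible if a single unfolding may have a factor smaller than $k$.*
4. *Rough equivalence cannot be replaced by a strictly finer equivalence relation.*
5. *For $k\ge22$, an algorithm with the guarantee of Theorem 3 must read at least $|X|-2k$ letters of some input of each length $|X|>2k$.*

*Proof.* 1. For $M\ge k$, the word $a^kb^M$ is a $k$-fold example of both $a^kb^*$ and $a^*b^*$. Both expressions have $\nu\le k+1$.

2. Let $q\ge1$ be at least the number assigned to $a^*b^*$. Let $M\ge q$ be at least the number assigned to $a^qb^*$. The word $a^qb^M$ is then an admissible example of both.

3. The word $(ab^k)^kab(ab^k)^k$ is a $k$-fold example of $(ab^*)^*ab(ab^*)^*$. It is also an example of $(ab^*)^*$ with one short unfolding. The substring $aba$ shows that these expressions are not roughly equivalent.

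4. By (F2), two expressions that differ by one replacement have a common $k$-fold example for arbitrarily large $k$. The answer on that example must be equivalent to both. By transitivity, the equivalence relation must contain $\sim$.

5. Suppose that on input $a^M$ the algorithm does not read some position with at least $k$ letters on each side. It gives the same answer when that letter is changed to $b$. The two words are $k$-fold examples of $a^*$ and $a^*ba^*$. These expressions have $\nu\le3$ and are not roughly equivalent. ∎

## 5 Conclusions and Future Research

The loop structure of any union-free regular expression can be recovered from one example in linear time. The worst-case number of unfoldings needed is determined up to an additive constant. For $c$-uniform examples, the length needed is determined up to a factor $(1+o(1))^s$.

We have not tried to minimize the constant $19$, and its best value is open. It is also open whether the shortest expression of Theorem 4 can be found in nearly linear time.

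Our results do not cover the noisy examples of [5, 8], or examples that switch freely between the branches of a union under an iteration, as in [7, 8]. Part 3 of Theorem 5 shows that tolerating short unfoldings, as the experimental algorithm of [4] tries to do, requires a restricted class of targets or more information. It would be useful to know how many additional examples or membership queries are needed for this.
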